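# A Sublogarithmic Approximation Algorithm for Multicut in Subexponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In an undirected graph with edge costs and $k$ specified pairs of nodes, a multicut is a set of edges that meets every path joining a specified pair. Multicut asks for the cheapest such set. The best known polynomial-time ratio is the $O(\log k)$ of Garg, Vazirani, and Yannakakis. Constant ratios can be obtained through Multiway Cut, in time exponential in $k$. We show that for every fixed $\gamma>0$, a ratio of $O(\sqrt{\log k})$ can be achieved in expected time $2^{O(k^\gamma)}$ times a polynomial in the input length. In particular, this ratio is achievable in expected polynomial time when $k$ is polylogarithmic in the number of nodes.

## 1 Introduction

The subject of this paper is Multicut. The input is an undirected graph on $n$ nodes with nonnegative edge costs, together with $k$ pairs of nodes. The task is to disconnect every pair by deleting edges of least total cost. Multiway Cut is the case in which the pairs form a clique. Multicut also captures Min UnCut up to a factor of two, and it is equivalent to weighted correlation clustering [13].

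Garg, Vazirani, and Yannakakis [14] gave an $O(\log k)$-approximation algorithm in 1993, and this is still the best ratio known in polynomial time. Their linear program has integrality ratio $\Omega(\log k)$. So does the semidefinite relaxation with triangle inequalities [1]. For this reason the method of Arora, Rao, and Vazirani [5], which lowered the ratio to $O(\sqrt{\log n})$ for Sparsest Cut and later for Min UnCut [1], left Multicut unchanged. Every constant ratio is NP-hard under the Unique Games Conjecture [10].

Much more can be done when $k$ is small. Dahlhaus et al. [12] observed that one can guess how an optimal solution groups the terminals, and then solve an instance of Multiway Cut. Călinescu, Karloff, and Rabani [8] introduced the simplex relaxation for Multiway Cut and pointed out its consequence for Multicut with few pairs. The worst-case integrality ratio of their relaxation is now known to lie between $1.2325$ and $1.2787$ [9, 7]. There are $k^{O(k)}$ groupings to try, and a labeling formulation of Chekuri and Madan [11] gives ratio 2 with a $2^{O(k)}$ dependence on $k$. These methods stop being polynomial beyond $k=O(\log n)$.

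Little is known between the two extremes. Arora, Barak, and Steurer [2] gave a subexponential algorithm for Multicut. Its guarantee is stated in terms of the fraction of the total edge cost that is cut, and it gives no useful ratio when the optimal fraction is very small. To our knowledge, no algorithm with ratio $o(\log k)$ was known even with a $2^{k^{0.99}}$ dependence on $k$.

We give, for every $\gamma\in(0,1]$, an algorithm with ratio
$$O\!\left(\frac{\log(2/\gamma)}{\gamma}\sqrt{\log k}\right)$$
and expected running time $2^{O(k^\gamma)}$ times a polynomial in the input length. Randomness affects only the running time. For $k\le(\log n)^{O(1)}$ this is an $O(\sqrt{\log k})$-approximation in expected polynomial time. For unrestricted $k$ the running time is subexponential, not polynomial.

The algorithm repeatedly improves a multicut. It converts the current cost $W$ into weights on the terminals. At cost $W/4$ it then splits the graph into pieces, in each of which all cheap cuts lie close to one subspace of small dimension. A search through that subspace recovers the optimal grouping on most of the terminal weight. A simplex relaxation with an overflow label, rounded with a single threshold as in [8], turns this imperfect guess into a feasible multicut.

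Several ingredients come from earlier work. Subspace enumeration is used in [17, 2], and [2] relates the number of small eigenvalues to the expansion of small sets. Our flow procedure follows the cut-matching game [16] and its matrix-exponential form [4]. Lemma 4 is a weighted version of the chaining theorem of [5, 18, 21], proved by the variance argument in [6]. Lemma 5 extends a map one Gaussian projection at a time, an idea that goes back to [15]. Guessing an optimal partition relative to a known solution is familiar from exact algorithms for Multicut [20].

The closest predecessor of our decomposition is the work of Arora, Ge, and Sinop [3]. They use flows to approximate Sparsest Cut in time exponential in $r$, provided that sets of size $n/r$ expand $\sqrt{\log n\log r}$ times more than the optimum. For $r=n^\gamma$ this factor is again of order $\log n$. The main new step here is Lemma 6, which finds a small sparse set at a loss of $O(\sqrt{\log k})$, however small the set is required to be.

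Section 2 sets up the weights and the relaxation. Section 3 presents the algorithm and its analysis.

## 2 Preliminaries

Let $G=(V,E)$ have nonnegative rational edge costs $c$, and let $(s_1,t_1),\dots,(s_k,t_k)$ be the *demand pairs*, where $k\ge2$ and $s_i\ne t_i$. Their members form the set $T$ of *terminals*. Fix an optimal multicut $F^*$, of cost $\mathrm{OPT}$. Put
$$N=2k,\qquad L=\ln N.$$

**Notation.** For $P\subseteq V$, let $E(P)$ be the set of edges with both ends in $P$, and let $\mathrm{OPT}_P=c(F^*\cap E(P))$. For $S\subseteq P$, let $\delta_P(S)$ be the set of edges of $E(P)$ with exactly one end in $S$. We omit the subscript when $P$ is the whole graph.

Given weights $w$ on the terminals, $w(S)$ is the weight of the terminals in $S$, and $\|f\|_w^2=\sum_u w(u)f(u)^2$. The norm $\|\cdot\|$ is Euclidean, and $e_u$ is a standard unit vector. Distances may be infinite. We write $\mathrm{poly}$ for a polynomial in the input length. We use real arithmetic, and discuss precision in Section 3.3.

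We need two standard facts.

* Let $g$ be a standard Gaussian vector, and let $Y$ be the maximum of $\langle g,a\rangle$ over at most $N$ vectors $a$ of norm at most $\sigma$. Then $\mathbb E Y\le\sigma\sqrt{2L}$. By the Gaussian Poincaré inequality, $\operatorname{Var}Y\le\sigma^2$.
* For real symmetric matrices, $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$. This is the Golden–Thompson inequality.

**Terminal weights.** The first lemma lets us pay for the part of an old solution that lies inside any given set.

**Lemma 1.** Given a multicut of cost $W>0$, we can compute in polynomial time a multicut $F$ and terminal weights $w(u)\ge W/N$ with $w(T)\le2W$, such that
$$c(F\cap E(U))\le w(U)+c(\delta(U))\qquad\text{for all }U\subseteq V.\tag{1}$$

*Proof.* Subdivide each edge $e$ by a node $m_e$, and give both halves capacity $c(e)$. For each edge $e$ of the given multicut, join a new source to $m_e$ with capacity $c(e)$. Compute a maximum flow from the source to $T$, and a minimum cut. Their value is at most $W$. Let $w(u)$ be $W/N$ plus the flow that ends at $u$. Let $F$ consist of those $e$ for which some network edge at $m_e$ lies in the minimum cut.

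A path joining a demand pair starts on the sink side and contains an edge $e$ of the given multicut. If none of its half-edges is cut, then $m_e$ is on the sink side, so the source edge at $m_e$ is cut. Hence $F$ is a multicut.

Decompose the flow into paths. Each crosses the minimum cut exactly once. For $e\in F\cap E(U)$, paths carrying at least $c(e)$ units cross the cut at an edge incident to $m_e$, and they proceed from $m_e$ to a node of $U$. From there each either ends in $U$ or traverses an edge of $\delta(U)$. This proves (1). ∎

For the rest of this section, $W$ and $w$ are as in Lemma 1.

**The relaxation.** Let $P\subseteq V$. A *partial solution* for $P$ consists of disjoint sets $B_1,\dots,B_m\subseteq P$, none of which contains a demand pair. Its *overflow set* is $U=P\setminus\bigcup_jB_j$. Its cut is $C=\bigcup_j\delta_P(B_j)$, and its *price* is $2c(C)+w(U)$.

A *guess* is a sequence $Q=(Q_1,\dots,Q_m)$ of disjoint subsets of $T\cap P$. For each guess we place the nodes of $P$ in the simplex with coordinates $0,1,\dots,m$, where coordinate $0$ stands for overflow. The program $\mathrm{LP}(P,Q)$ minimizes
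$$\sum_{uv\in E(P)}c(uv)\sum_{j=1}^m|x^u_j-x^v_j|\;+\;\sum_{j=1}^m\sum_{u\in Q_j}w(u)(1-x^u_j)\;+\;w\Big(P\setminus\bigcup_jQ_j\Big)$$
subject to
$$x^v\ge0,\quad\sum_{j=0}^m x^v_j=1\qquad(v\in P),$$
$$x^{s_i}_j+x^{t_i}_j\le1\qquad(s_i,t_i\in P,\ 1\le j\le m).$$

**Lemma 2.** In polynomial time we can find a partial solution whose price is at most four times the value of $\mathrm{LP}(P,Q)$.

*Proof.* Choose $\rho$ uniformly in $(1/2,1)$ and set $B_j=\{v:x^v_j>\rho\}$ for $j\ge1$. These sets are disjoint and contain no demand pair. An edge $uv$ is cut with probability at most $2\sum_{j\ge1}|x^u_j-x^v_j|$. A terminal $u\in Q_j$ overflows with probability at most $2(1-x^u_j)$. So the expected price is at most four times the value. The sets change at only polynomially many values of $\rho$, and we try every outcome. ∎

**Guessing from a subspace.** Call a linear subspace $\mathcal E\subseteq\mathbb R^{T\cap P}$ *$\beta$-good for $P$* if
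$$\min_{y\in\mathcal E}\|\mathbf 1_{S\cap T}-y\|_w^2\le\beta\,c(\delta_P(S))\qquad\text{for all }S\subseteq P.\tag{2}$$

**Lemma 3.** Given a $\beta$-good subspace of dimension $r\ge1$, we can find in time $N^{O(r^2)}\mathrm{poly}$ a partial solution for $P$ of price at most $(8+128\beta)\mathrm{OPT}_P$.

*Proof.* Fix a $w$-orthonormal basis of $\mathcal E$. A *grid vector* is a vector whose coefficients in this basis are multiples of $\frac14\sqrt{W/(rN)}$ and have absolute value at most $2\sqrt W$. Since $r\le N$, there are $N^{O(r)}$ grid vectors. For every sequence $y'_1,\dots,y'_m$ of them with $0\le m\le2r$, put
$$Y_j=\{u:y'_j(u)>1/2\},\qquad Q_j=Y_j\setminus\bigcup_{i\ne j}Y_i.$$
Apply Lemma 2 to each of these guesses, and keep the cheapest result.

For the analysis, let $S_1,S_2,\dots$ be the components of $(P,E(P)\setminus F^*)$. Let $y_j$ be the $w$-orthogonal projection of $\mathbf 1_{S_j\cap T}$ onto $\mathcal E$, and let $a_j=\|\mathbf 1_{S_j\cap T}-y_j\|_w^2$. By (2),
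$$\sum_ja_j\le2\beta\,\mathrm{OPT}_P.$$

Call $S_j$ *visible* if $w(S_j)>2a_j$. The normalized indicators of the visible components are orthonormal, and each has a projection of squared norm more than $1/2$. By Bessel's inequality there are at most $2r$ visible components. Number them $S_1,\dots,S_m$.

For $j\le m$, round the coefficients of $y_j$ to obtain a grid vector $y'_j$. Then $\|y'_j-y_j\|_w\le\frac18\sqrt{W/N}$, so the two vectors differ by at most $1/8$ at every terminal. Therefore $y_j$ differs from the indicator of $S_j$ by at least $1/4$ at each terminal of $Y_j\triangle S_j$. This gives $w(Y_j\triangle S_j)\le16a_j$.

A terminal of $P$ outside $\bigcup_{j\le m}(Q_j\cap S_j)$ lies either in an invisible component or in some $Y_j\triangle S_j$. These terminals have total weight at most $16\sum_ja_j$.

Place each visible $S_j$ at vertex $j$ of the simplex, and all other nodes at vertex $0$. This is feasible for $\mathrm{LP}(P,Q)$ and has value at most $(2+32\beta)\mathrm{OPT}_P$. Lemma 2 completes the proof. ∎

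## 3 The Algorithm

It remains to split the graph cheaply into pieces that have good subspaces of small dimension. Let $C_0\ge1$ be the absolute constant of Lemma 6 below, and let $R\ge4C_0^2$ be a parameter.

**Flows.** For a piece $P$, form $G_P^+$ from $(P,E(P))$ by attaching to each terminal $u$ a new leaf $u^+$, with an edge of cost $w(u)$. A *flow* $h$ is a multicommodity flow between these leaves, with the costs as capacities. Let $h_{uv}$ be the amount sent between $u^+$ and $v^+$. Its normalized Laplacian is
$$H=\sum_{\{u,v\}}h_{uv}\Big(\frac{e_u}{\sqrt{w(u)}}-\frac{e_v}{\sqrt{w(v)}}\Big)\Big(\frac{e_u}{\sqrt{w(u)}}-\frac{e_v}{\sqrt{w(v)}}\Big)^{\!\top}.$$
Since $\sum_vh_{uv}\le w(u)$, we have $0\preceq H\preceq2I$.

Given vectors $\varphi_u$, the *value* of $h$ is $\sum_{\{u,v\}}h_{uv}\|\varphi_u-\varphi_v\|^2$. By linear programming duality, the maximum value equals the minimum of $\sum_ec(e)\ell(e)$ over edge lengths $\ell\ge0$ in $G_P^+$ whose shortest-path distances satisfy
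$$d(u^+,v^+)\ge\|\varphi_u-\varphi_v\|^2.$$

The following procedure returns either a set to be split off from $P$ or a subspace. Its matrices are indexed by $T\cap P$.

**The Testing Procedure**

1. Set $K:=0$.
2. Let $Z=\operatorname{tr}e^{-K}$. If $Z\le R$, go to step 6.
3. Put $\varphi_u=e^{-K/2}e_u/\sqrt{Z\,w(u)}$ and $\Lambda=\dfrac{\ln Z}{64\,C_0L^{3/2}}$. Compute a flow $h$ of maximum value and optimal dual lengths $\ell$.
4. If the value is at least $\Lambda$, set $K:=K+H/2$ and go to step 2.
5. Otherwise apply Lemma 6 to $G_P^+$, with the weights and vectors placed on the leaves. If $S^+$ is the resulting set, return $S=S^+\cap P$.
6. Return the subspace of all $f$ for which $(\sqrt{w(u)}f(u))_u$ lies in the span of the eigenvectors of $K$ with eigenvalue less than $\ln R$.

**The Improvement Procedure**

1. From the current multicut, of cost $W>0$, compute $F$ and $w$ by Lemma 1.
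2. Start with the single piece $V$. Run the Testing Procedure on each piece $P$. Whenever it returns a set $S$, replace $P$ by $S$ and $P\setminus S$. Stop when every piece has a subspace.
3. In each piece $P$, use Lemma 3 to find a partial solution, with cut $C_P$ and overflow set $U_P$.
4. Let $D$ be the set of edges between pieces, and let $U=\bigcup_PU_P$. Return $D\cup\bigcup_PC_P\cup(F\cap E(U))$.

### 3.1 Finding a Small Sparse Set

The dual lengths bound only the *squared* distances between the vectors. A sweep over their coordinates needs a bound on the distances themselves. We therefore replace the vectors by a Lipschitz map that is correlated with them. A constant correlation will be enough to preserve sparsity.

Lemmas 4 and 5 share the following setting. We have a finite semimetric space $(A,d)$, a set $X\subseteq A$ of at most $N$ points, and a probability measure $\mu$ on $X$. Each $u\in X$ has a vector $v_u\in\mathbb R^q$, where $q\le N$, and
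$$\tfrac12\le\|v_u\|\le1,\qquad\|v_u-v_{u'}\|^2\le d(u,u').$$
Put
$$b=\frac1{16000},\qquad t_0=\lceil\sqrt L\,\rceil,\qquad\varepsilon=\frac{b^2}{t_0}.$$

For a standard Gaussian vector $g$, write $\xi_u=\langle g,v_u\rangle$, and let
$$X^-=\{u:\xi_u\le-\tfrac1{20}\},\qquad X^+=\{u:\xi_u\ge\tfrac1{20}\}.$$
Join $u\in X^-$ to $u'\in X^+$ when $d(u,u')\le\varepsilon$. Let $J_g$ be a vertex cover of this bipartite graph of minimum $\mu$-weight.

**Lemma 4.** $\mathbb E\,\mu(J_g)\le1/400$.

*Proof.* By the weighted form of König's theorem, there are numbers $m_g(u,u')\ge0$ on the edges that sum to $\mu(J_g)$, such that the sum at each vertex $u$ is at most $\mu(u)$. Replacing $g$ by $-g$ exchanges the two sides. So we may choose these numbers to depend only on $(X^-,X^+)$, and to satisfy $m_{-g}(u',u)=m_g(u,u')$.

Let $\mathrm{out}_u=\sum_{u'}m_g(u,u')$ and $\mathrm{in}_u=\sum_{u'}m_g(u',u)$. Both lie in $[0,\mu(u)]$, and they have the same mean $p_u$. Suppose that $p=\sum_up_u=\mathbb E\,\mu(J_g)$ exceeds $1/400$.

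Define
$$Y^t_u=\max\{\xi_{u'}-\xi_u:u'\in X,\ d(u,u')\le t\varepsilon\},\qquad\Psi(t)=\sum_up_u\,\mathbb E\,Y^t_u.$$
For $t\le t_0$, the vectors $v_{u'}-v_u$ in this maximum have norm at most $b$. Hence
$$\operatorname{Var}Y^t_u\le b^2,\qquad0\le\Psi(t)\le b\sqrt{2L}.\tag{3}$$

If $m_g(u,u')>0$, the triangle inequality gives $Y^{t+1}_u\ge Y^t_{u'}+1/10$. Therefore
$$\sum_u\mathrm{out}_uY^{t+1}_u\ge\sum_u\mathrm{in}_uY^t_u+\frac{\mu(J_g)}{10}.$$
Take expectations, for $t<t_0$. On each side, replacing every $Y_u$ by its mean changes the expectation by at most $\sum_u\mu(u)\,\mathbb E|Y_u-\mathbb EY_u|\le b$. Thus
$$\Psi(t+1)\ge\Psi(t)+\frac p{10}-2b>\Psi(t)+2b.$$
It follows that $\Psi(t_0)>2b\sqrt L$, contradicting (3). ∎

**Lemma 5.** Let $\lambda=2/\varepsilon=O(\sqrt L)$. In expected polynomial time we can find $\psi:A\to\mathbb R^q$ such that

(i) $\|\psi(x)\|\le1$ and $\|\psi(x)-\psi(y)\|\le\lambda\,d(x,y)$ for all $x,y\in A$;

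(ii) $\sum_{u\in X}\mu(u)\langle\psi(u),v_u\rangle\ge1/24$.

*Proof.* For each $g$, compute $J_g$ by a maximum flow, and define
$$f_g(x)=\min\{1,\,-1+\lambda\,d(x,X^-\setminus J_g)\}.$$
This function is $\lambda$-Lipschitz and takes values in $[-1,1]$. It equals $-1$ on $X^-\setminus J_g$ and $1$ on $X^+\setminus J_g$. So $\Gamma(g)=\sum_u\mu(u)f_g(u)\xi_u$ satisfies
$$\Gamma(g)\ge\sum_u\mu(u)|\xi_u|-\frac1{10}-2\sum_{u\in J_g}\mu(u)|\xi_u|.$$

We have $\mathbb E|\xi_u|=\sqrt{2/\pi}\,\|v_u\|\ge0.39$ and $\mathbb E\xi_u^2\le1$. By Cauchy–Schwarz and Lemma 4, the last sum has mean at most $1/20$. Hence $\mathbb E\Gamma\ge0.19>1/6$. Also $\mathbb E\Gamma^2\le1$.

Draw $s=N^2+600$ independent Gaussian vectors $g_1,\dots,g_s$, and let $\Sigma=\frac1s\sum_ig_ig_i^\top$. The squared Frobenius norm of $\Sigma-I$ has mean $(q^2+q)/s$. By the inequalities of Markov and Chebyshev, with probability at least $1/2$ we have both
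$$\Sigma\preceq4I\qquad\text{and}\qquad\frac1s\sum_i\Gamma(g_i)\ge\frac1{12}.$$
Repeat the sampling until both hold, and put
$$\psi(x)=\frac1{2s}\sum_if_{g_i}(x)\,g_i.$$

The second condition is (ii). The first implies, by Cauchy–Schwarz, that $\|\frac1{2s}\sum_ia_ig_i\|\le\max_i|a_i|$ for all reals $a_1,\dots,a_s$. This gives (i). ∎

**Lemma 6.** There is an absolute constant $C_0\ge1$ with the following property. Consider a graph with edge costs $c$, in which a set $X$ of at most $N$ nodes carries positive weights $w$. Let $M,\Lambda>0$. Suppose we are given coordinatewise nonnegative vectors $\varphi_u\in\mathbb R^X$, for $u\in X$, with
$$\sum_uw(u)\|\varphi_u\|^2=1,\qquad\Big\|\sum_uw(u)\varphi_u\Big\|^2\le M.$$
Suppose we are also given lengths $\ell\ge0$ with $\sum_ec(e)\ell(e)\le\Lambda$, whose shortest-path distances satisfy $d(u,v)\ge\|\varphi_u-\varphi_v\|^2$ on $X$. Then in expected polynomial time we can find a set $S$ of nodes with
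$$0<w(S)\le C_0M,\qquad c(\delta(S))\le C_0\sqrt L\,\Lambda\,w(S).$$

*Proof.* We first pass to a region in which the vectors have comparable norms. For every node $x$, define
$$r(x)=\max\Big\{0,\ \max_{u\in X}\big(\|\varphi_u\|^2-2d(u,x)\big)\Big\}.$$
This function is 2-Lipschitz. Since $\|\varphi_v\|^2\le2\|\varphi_u\|^2+2d(u,v)$, we have $\|\varphi_u\|^2\le r(u)\le2\|\varphi_u\|^2$ on $X$.

For $\theta>0$ let $A_\theta=\{x:\theta<r(x)\le2\theta\}$. A node $x$ belongs to $A_\theta$ exactly when $\theta\in[r(x)/2,r(x))$. Integrating over $\theta>0$, we obtain
$$\int w(A_\theta)\,d\theta\ge\frac12,\qquad\int c(\delta(A_\theta))\,d\theta\le3\Lambda,$$
$$\int\frac1\theta\sum_{e\in E(A_\theta)}c(e)\ell(e)\,d\theta\le\Lambda\ln2,\qquad\int\frac1\theta\Big\|\sum_{u\in X\cap A_\theta}w(u)\varphi_u\Big\|^2d\theta\le M\ln2.$$
For the last bound, expand the square and use $\langle\varphi_u,\varphi_v\rangle\ge0$. Consequently there is a $\theta$ for which $A=A_\theta$ satisfies
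$$\frac1{4\Lambda}\Big(c(\delta(A))+\frac1\theta\sum_{e\in E(A)}c(e)\ell(e)\Big)+\frac1{\theta M}\Big\|\sum_{u\in X\cap A}w(u)\varphi_u\Big\|^2<4w(A).\tag{4}$$
In particular $w(A)>0$. There are only linearly many distinct sets $A_\theta$. For each of them it suffices to test (4) with $\theta=\min_{x\in A}r(x)$. Raising $\theta$ to this value preserves (4) and keeps $\theta\le r\le2\theta$ on $A$.

Put $v_u=\varphi_u/\sqrt{2\theta}$ for $u\in X\cap A$, and $d'=d/(2\theta)$. From now on, sums over $u$ range over $X\cap A$. We have $1/2\le\|v_u\|\le1$, and (4) gives
$$c(\delta(A))\le16\Lambda w(A),\quad\sum_{xy\in E(A)}c(xy)d'(x,y)\le8\Lambda w(A),\quad\Big\|\sum_uw(u)v_u\Big\|^2\le2Mw(A).\tag{5}$$
Let $\psi$ be the map from Lemma 5 for $(A,d')$ and $\mu=w/w(A)$.

Next we truncate $\psi$ so that each coordinate has small support. Put $M'=2\cdot48^2M$. For each coordinate $i$, let
$$\tau_i=\Big(\frac1{M'}\sum_uw(u)\psi_i(u)^2\Big)^{1/2},\qquad z_i(x)=\max\{0,\psi_i(x)-\tau_i\}\quad(x\in A),$$
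and set $z(x)=0$ outside $A$. By Markov's inequality, the support of each $z_i$ has weight at most $M'$. Also $\|\tau\|^2\le w(A)/M'$.

The truncation keeps a constant fraction of the mass. Since $\psi(u)\le z(u)+\tau$ coordinatewise and $v_u\ge0$, Lemma 5(ii) and (5) give
$$\frac{w(A)}{24}\le\sum_uw(u)\langle z(u),v_u\rangle+\Big\langle\tau,\sum_uw(u)v_u\Big\rangle\le\Big(w(A)\sum_uw(u)\|z(u)\|^2\Big)^{1/2}+\frac{w(A)}{48}.$$
So the level sets $S_{i,a}=\{x:z_i(x)^2>a\}$ satisfy
$$\sum_i\int_0^\infty w(S_{i,a})\,da=\sum_uw(u)\|z(u)\|^2\ge\frac{w(A)}{48^2}.\tag{6}$$

For an edge $xy\in E(A)$, Lemma 5(i) gives
$$\sum_i|z_i(x)^2-z_i(y)^2|\le\|z(x)-z(y)\|\,\|z(x)+z(y)\|\le2\lambda\,d'(x,y).$$
For an edge of $\delta(A)$ this sum is at most 1, and for all other edges it is 0. By (5),
$$\sum_i\int_0^\infty c(\delta(S_{i,a}))\,da\le16(1+\lambda)\Lambda\,w(A).\tag{7}$$

By (6) and (7), some level set $S$ of positive weight has $c(\delta(S))\le48^2\cdot16(1+\lambda)\Lambda\,w(S)$. Its weight is at most $M'$. There are polynomially many level sets, and $\lambda=O(\sqrt L)$, so the lemma follows. ∎

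### 3.2 Analysis

**Lemma 7.** The Testing Procedure runs in expected polynomial time and returns one of the following.

(a) A set $S\subseteq P$ with $0<w(S)<w(P)$ and
$$c(\delta_P(S))\le\frac{w(S)}{16L}\ln\frac{w(P)}{w(S)}.$$

(b) A subspace of dimension at most $R^2$ that is $\beta$-good for $P$, where
$$\beta=O\!\left(\frac{L^{3/2}}{\ln R}\,\ln\Big(2+\frac L{\ln R}\Big)\right).$$

*Proof.* We first count the iterations. The value of a flow equals $\operatorname{tr}(e^{-K}H)/Z$. Since $0\preceq H\preceq2I$, we have $e^{-H/2}\preceq I-H/4$. By the Golden–Thompson inequality, an update in step 4 gives
$$\operatorname{tr}e^{-K-H/2}\le Z(1-\Lambda/4).$$
Thus it multiplies $\ln Z$ by at most $1-1/(256\,C_0L^{3/2})$. Initially $\ln Z\le L$, and we stop once $\ln Z\le\ln R$. So the number of updates is
$$t=O\big(L^{3/2}\ln(2+L/\ln R)\big).$$

Suppose the procedure ends in step 5. The off-diagonal entries of $K$ are nonpositive, so $e^{-K/2}$ is entrywise nonnegative. By the definition of $Z$, we have $\sum_uw(u)\|\varphi_u\|^2=1$. The vector $(\sqrt{w(u)})_u$ lies in the kernel of $K$, and therefore
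$$\Big\|\sum_uw(u)\varphi_u\Big\|^2=\frac{w(P)}Z.$$
So Lemma 6 applies with $M=w(P)/Z$. If $w^+$ is the weight of the leaves in $S^+$, then
$$0<w^+\le\frac{C_0w(P)}Z,\qquad c(\delta(S^+))\le\frac{\ln Z}{64L}\,w^+\le\frac{w^+}2.$$

A terminal $u$ contributes $w(u)$ to this cut whenever $S^+$ contains exactly one of $u$ and $u^+$. Hence $w^+/2\le w(S)\le2w^+$. Since $Z>R\ge4C_0^2$, we get $w(S)\le w(P)/\sqrt Z$. Therefore
$$c(\delta_P(S))\le\frac{\ln Z}{32L}\,w(S)\le\frac{w(S)}{16L}\ln\frac{w(P)}{w(S)}.$$

Suppose instead that the procedure ends in step 6. Each eigenvalue below $\ln R$ contributes more than $1/R$ to $Z\le R$. So the subspace has dimension at most $R^2$.

Let $S\subseteq P$, and put $y=(\sqrt{w(u)}\,\mathbf 1_S(u))_u$. For each flow used, $y^\top Hy$ is the amount sent between terminals in $S$ and terminals outside $S$. This is at most $c(\delta_P(S))$. Hence $y^\top Ky\le\frac t2\,c(\delta_P(S))$. The component of $y$ along eigenvectors with eigenvalue at least $\ln R$ has squared norm at most $y^\top Ky/\ln R$. This is (2) with $\beta=t/(2\ln R)$. ∎

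**Lemma 8.** Given a multicut of cost $W>0$, the Improvement Procedure runs in expected time $N^{O(R^4)}\mathrm{poly}$ and returns a multicut of cost at most
$$\frac W2+(8+128\beta)\,\mathrm{OPT},$$
where $\beta$ is the bound in Lemma 7.

*Proof.* Each split leaves terminals on both sides, so there are fewer than $N$ splits. The time bound follows from Lemmas 3 and 7.

When $S$ is split off from $P$, charge each terminal $u\in S$ the amount
$$\frac{w(u)}{16L}\ln\frac{w(P)}{w(S)}.$$
By Lemma 7(a), these charges pay for the split. The weight of the piece containing $u$ starts at $w(T)\le2W$, never increases, and never falls below $W/N$. So the logarithms charged to $u$ sum to at most $\ln(2N)\le2L$. Thus $c(D)\le w(T)/8\le W/4$.

Suppose a path avoids the returned edges and joins a demand pair. It lies in a single piece $P$, and there it lies in a single set $B_j$ or in $U_P$. The first case is impossible, since $B_j$ contains no demand pair. In the second case the path contains an edge of the multicut $F$, and that edge belongs to $F\cap E(U)$. Hence the output is a multicut.

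Every edge of $\delta(U)$ belongs to $D$ or to some $C_P$. By (1) and Lemma 3, the output costs at most
$$2c(D)+\sum_P\big(2c(C_P)+w(U_P)\big)\le\frac W2+(8+128\beta)\sum_P\mathrm{OPT}_P.$$
Finally, $\sum_P\mathrm{OPT}_P\le\mathrm{OPT}$. ∎

**Theorem 9.** For every $\gamma\in(0,1]$, which may depend on the input, there is a randomized algorithm for undirected Multicut with $k\ge2$ pairs that runs in expected time $2^{O(k^\gamma)}\mathrm{poly}$ and always returns a multicut of cost
$$O\!\left(\frac{\log(2/\gamma)}\gamma\sqrt{\log k}\right)\cdot\mathrm{OPT}.$$
The implied constants are absolute.

*Proof.* If $\gamma<1/\sqrt{\ln k}$, the polynomial-time $O(\log k)$-approximation of [14] already meets the bound. Otherwise set
$$R=\max\{4C_0^2,\;k^{\gamma/5}\}.$$
Then $L/\ln R\le10/\gamma$, and so $\beta=O(\gamma^{-1}\log(2/\gamma)\sqrt{\log k})$.

Begin with the union of a minimum $s_i$-$t_i$ cut for each $i$. It costs at most $k\cdot\mathrm{OPT}$. Apply the Improvement Procedure $\lceil\log_2k\rceil$ times, stopping early if the cost reaches zero. By Lemma 8, the final cost is at most
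$$\mathrm{OPT}+2(8+128\beta)\,\mathrm{OPT}.$$

If $R=4C_0^2$, the expected running time is polynomial. Otherwise $R=k^{\gamma/5}\ge e^{\sqrt{\ln k}/5}=\Omega(L)$. Hence $N^{O(R^4)}=2^{O(R^4L)}=2^{O(k^\gamma)}$. ∎

In weighted correlation clustering, each edge has a weight and is marked similar or dissimilar. We seek a partition of the nodes that minimizes the weight of the similar edges that are cut plus the weight of the dissimilar edges that are not.

**Corollary 10.**

(i) For fixed $a\ge1$, Multicut with $k\le(\ln n)^a$ has an $O(\sqrt{\log k})$-approximation in expected polynomial time.

(ii) For fixed $\eta\in(0,1/2)$, Multicut has an $O((\log k)^{1-\eta}\log\log k)$-approximation in expected time $\exp\!\big(O(e^{(\ln k)^{1/2+\eta}})\big)\,\mathrm{poly}$.

(iii) For fixed $\gamma>0$, weighted correlation clustering on $n$ nodes has an $O(\sqrt{\log n})$-approximation in expected time $2^{O(n^\gamma)}\mathrm{poly}$.

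*Proof.* For (i) take $\gamma=1/a$ in Theorem 9. For (ii) take $\gamma=(\ln k)^{\eta-1/2}$.

For (iii), use the reduction of [13]. Replace each dissimilar edge $uv$ by a new node $z$, an edge $uz$ of the same weight, and a demand pair $(z,v)$. This preserves the optimum, and the components left by any multicut give a clustering of no greater cost. There are at most $n^2$ pairs. Apply Theorem 9 with parameter $\min\{1,\gamma/2\}$. ∎

### 3.3 Precision

Scale the costs so that $W=1$. The weights then lie in $[1/N,2]$. The matrices that we exponentiate or diagonalize have order at most $N$ and norm $O(L^2)$. It suffices to compute these quantities, the square roots, and the Gaussian samples to polynomially many bits.

Lemma 6 holds for arbitrary nonnegative vectors, so we can apply it to rounded and renormalized ones. This changes $M$ by at most a factor of two. It changes the value of a flow by much less than $\Lambda$, because the total flow is at most $w(P)$. Lemma 3 leaves a pointwise margin of $1/8$ for errors in the basis. Diagonalizing a matrix within distance $\zeta$ of $K$ adds at most $\zeta w(S)$ to the right side of (2), and therefore adds $O(\zeta W)$ to the bound in Lemma 8. Only the absolute constants are affected.

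## 4 Concluding Remarks

We have not obtained an $o(\log k)$ ratio in polynomial time for unrestricted $k$. The only superpolynomial step of the algorithm is the search in Lemma 3. To beat the logarithmic ratio, our decomposition must allow subspaces of dimension $\exp((\log k)^{1/2+o(1)})$. If the dimension could be made polylogarithmic in $k$ while keeping $\beta=o(\log k)$, the same procedure would run in quasipolynomial time.

Within subexponential time, a ratio of $o(\sqrt{\log k})$ would have consequences beyond Multicut. Min UnCut on $n$ nodes reduces, with a loss of two, to separating the two copies of each node in the bipartite double cover. To our knowledge, its best ratio is $O(\sqrt{\log n})$ even in time $2^{n^{0.99}}$ [1, 19]. Theorem 9 brings Multicut down to that ratio. For fixed $\gamma$, the only loss in our analysis that grows with $k$ is the Lipschitz constant in Lemma 5. We do not know whether a ratio depending on $\gamma$ alone is possible in time $2^{O(k^\gamma)}\mathrm{poly}$.
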